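# Exact Measurement Thresholds for Learning Discrete Latent Variable Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2024) use tensor ranks to learn a causal graph among discrete latent variables. They require three pure children per latent variable, each with more categories than the latent variable has states. We determine exactly how far these requirements can be lowered. Suppose that every latent variable has $r$ states and at least $m$ pure children with at least $d$ categories. Then the measurement model and the Markov equivalence class of an arbitrary latent graph are generically identifiable if and only if $\min(d,r)^m>r$. Three binary children therefore suffice for seven latent states, although the parameters are then unidentifiable. When $d^m<r$, we construct $2^{\Omega(K^2)}$ inequivalent graphs on $K$ latent variables that share an open set of observed distributions. We also find the exact threshold without genericity, which is linear in $r$. Finally, we show that no rank-based method can lower the order of the tables used in the conditional independence test of Chen et al.

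## 1 Introduction

Questionnaires and tests measure each unobserved trait through a few items. Before collecting data on how the traits influence one another, a researcher must decide how many items to use and how many answers each should allow. For linear models, Silva et al. [2] showed how to recover the latent graph from a few pure indicators per trait.

For discrete data, Chen et al. [1] give an algorithm based on tensor ranks that places no restriction on the latent graph. It assumes three pure children per latent variable, and *sufficient observation*: every child has more categories than the number $r$ of latent states. The second assumption excludes yes/no items altogether.

Other results first recover the latent distribution, usually through Kruskal's theorem [3], and then read off the graph. Allman et al. [4] show that $2\lceil\log_d r\rceil+1$ children with $d$ categories generically identify a single latent variable. Lee and Gu [6] treat binary latent variables with impure children. Zhang et al. [7] use $2\lceil\log_2 r\rceil$ items per latent variable and one further item, and observe that recovering the latent distribution needs at least $\log_2 r$ binary items per variable. Sharper uniqueness theorems for tensors [5] can narrow this factor of two. With one child per latent variable, trees are identifiable only up to exchanges at the leaves [8].

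This approach cannot locate the limit for the graph. A lower bound for the latent distribution need not apply to the graph, and the parameters become unidentifiable before the graph does. Consider two adjacent latent variables, each with $m$ children of $d$ categories, where $r\le d^m$. They have $r^2-1+2rm(d-1)$ parameters, while probability matrices of size $d^m\times d^m$ and rank $r$ form a set of dimension $r(2d^m-r)-1$. The parameters are thus unidentifiable once

$$r>d^m-m(d-1).\tag{1}$$

In this paper, we identify the graph without recovering all the parameters, and we give matching counterexamples. Table 1 lists the thresholds.

| Assumption | Target | Identifiable if and only if |
|---|---|---|
| Generic parameters | Clusters and latent graph | $\min(d,r)^m>r$ |
| Generic parameters | Latent graph, given the clusters | $m\ge2$ and $d^m\ge r$ |
| Faithfulness and rank conditions of level $\rho$ (Definition 4.8) | Latent graph, given the clusters | $m(\min(d,r)-1)\ge 2r-\rho$ |

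*Table 1: Exact thresholds. Graphs are identified up to Markov equivalence.*

We make three contributions. (1) We replace the two measurement assumptions of [1] by one necessary and sufficient inequality. (2) We show that identification fails on a large scale below the threshold, and we determine the cost of dropping genericity. (3) We prove that rank-based methods need tables of order $2k+2$ to test independence given $k$ latent variables, which is the order used in [1, Theorem 4.7].

## 2 Discrete Latent Structure Model with Coarse Children

**Definition 2.1 (Structure).** A *structure* consists of a partition of the observed variables into clusters $C_v$, $v\in V$, and a directed acyclic graph (DAG) $G$ on $V$. The latent variable $L_v$ has $r\ge2$ states and is the only parent of each variable in $C_v$. Observed variables have no children. Two structures are *equivalent* if they have the same clusters and Markov equivalent graphs. The class $\mathcal L(r,d,m)$ contains all structures in which each cluster has at least $m\ge1$ variables, each with at least $d\ge2$ categories.

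The pure measurement models of [1] form $\mathcal L(r,r+1,3)$.

The parameters are the conditional probability tables $\theta$ of $G$ and the tables $A_x=\mathbb P(X_x\mid L_v)$ for $x\in C_v$. Let $P$ be the latent probability tensor. Let $A_v=\mathbb P(C_v\mid L_v)$, a $D_v\times r$ matrix whose columns are product distributions. The observed table is

$$T=\Phi(\theta,A)=\Big(\bigotimes_{v}A_v\Big)P .$$

The *model* of a structure is the image of its positive parameters. Its *dimension* is the largest rank of the Jacobian of $\Phi$. The *unfolding* of a tensor at a set $S$ is the matrix with rows indexed by the values of $S$ and columns by the values of the other variables.

**Definition 2.2 (Generic identifiability).** A class is *generically identifiable* if a Lebesgue null set can be removed from each parameter space so that inequivalent structures never produce the same table. It is generically identifiable *given the clusters* if this holds for structures with the same clusters.

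Faithfulness and full rank are assumptions of this kind, since each excludes a null set. When Definition 2.2 fails, no further assumption of this kind can restore identifiability.

For the positive results, we call a parameter *generic* if its free entries are algebraically independent over $\mathbb Q$. Almost every positive parameter is generic. It is convenient to allow generic parameters to be complex, with columns that still sum to one.

**Our goal** is to find all $(r,d,m)$ for which $\mathcal L(r,d,m)$ is identifiable.

## 3 Rigidity of Conditioning Variables

This section develops the main tool. We compare two structures with the same clusters and the same observed table. The first has graph $G$, generic parameter $(\theta,A)$ and latent tensor $P$. The second has graph $H$, generic parameter $(\eta,B)$ and latent tensor $Q$. We assume $D_v\ge r$ for all $v$.

**Proposition 3.1 (Change of basis).** *The graphs $G$ and $H$ have the same isolated vertices. After these are summed out, there are invertible $r\times r$ matrices $g_v$ with column sums one such that $A_v=B_vg_v$ and $Q=(\bigotimes_v g_v)P$.*

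The matrices $g_v$ need not be permutations. We only have to control them at variables on which an independence statement really conditions.

**Definition 3.2 (Essential parent).** Let $j$ be a vertex of $H$, let $Z$ be its parents, and let $I$ be its other nondescendants. For $a\in[r]^Z$, let $p(a)$ be the vector $Q(L_I=\cdot\,,L_Z=a)$. Write $a[z\to b]$ for $a$ with coordinate $z$ replaced by $b$. A parent $z$ is *essential* for $j$ if $p(a)$ and $p(a[z\to b])$ are not proportional for some $a$ and $b$.

A *derivation* is an additive map $\partial:\mathbb C\to\mathbb C$ satisfying the product rule. We apply it to tensors entrywise. We write $M_vQ$ for the action of a matrix $M_v$ on mode $v$ of $Q$.

**Lemma 3.3 (Rigidity).** *Let $r\ge3$. Suppose that $\partial Q=\sum_vM_vQ$ for a derivation $\partial$ and matrices $M_v$ with column sums zero. Then $M_z=0$ for every essential parent $z$ in $H$.*

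**Theorem 3.4 (Essential parents keep their states).** *If every cluster has at least two variables, then $g_z$ is a permutation matrix for every essential parent $z$ in $H$.*

Intuitively, rigidity leaves only finitely many candidates for $g_z$, and they depend on $P$ alone. The tables $A$ vary independently of $P$. A nontrivial combination of generic product distributions, with coefficients fixed in advance, is not a product distribution.

**Example 3.5.** Take a chain $L_1\to L_2\to L_3$ with $r=3$ and two binary children per latent variable. The columns of each $A_v$ span a three-dimensional space of $2\times2$ matrices. The product distributions in this space form a conic, so each cluster admits infinitely many bases. Theorem 3.4 shows that a second generic chain $L_1\to L_2\to L_3$ must nevertheless use the original basis at $L_2$.

## 4 Thresholds for Structure Learning

We treat the measurement model first (Section 4.1) and the structure model second (Section 4.2). We then drop genericity (Section 4.3) and bound the order of rank tests (Section 4.4). All proofs are in the appendix.

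### 4.1 Identification of the measurement model

**Proposition 4.1 (Identification of clusters).** *Let $\min(d,r)^m>r$ and $2\le r'\le r$. Suppose that a structure in $\mathcal L(r,d,m)$ and one in $\mathcal L(r',d,m)$ produce the same table from generic parameters. Then they have the same clusters. If the first graph has an edge, then also $r'=r$.*

**Proposition 4.2 (Unidentifiable clusters).** *If $m\ge2$ and $d^m\le r$, then $\mathcal L(r,d,m)$ is not generically identifiable. This already happens with two latent variables.*

### 4.2 Identification of the structure model

**Proposition 4.3 (Identification of the latent graph).** *Suppose that two structures have the same clusters, with $|C_v|\ge2$ and $D_v\ge r$ for every $v$. If they produce the same table from generic parameters, their graphs are Markov equivalent.*

When a latent variable has even one more state than its cluster has values, the surplus multiplies across a conditioning set. A large conditioning set can then imitate any dependence among the remaining variables.

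**Theorem 4.4 (Collapse below the threshold).** *Let $D=d^m<r$. Take $K$ latent variables, each with $m$ children of $d$ categories, and put*

$$h=\left\lfloor K\Big(1-\frac{\log D}{\log r}\Big)\right\rfloor .$$

*There are $2^{\binom h2}$ DAGs with distinct skeletons whose models contain a common nonempty open subset of the probability simplex. Whatever null sets are removed from their parameter spaces, almost every table in this subset is still produced by all of them.*

These skeletons fall into at least $2^{\binom h2}/K!=2^{\Omega(K^2)}$ isomorphism types, so even the unlabeled graph is lost. Combining the results above gives our main theorem.

**Theorem 4.5 (Exact threshold).**

1. *$\mathcal L(r,d,m)$ is generically identifiable if and only if $\min(d,r)^m>r$.*
2. *It is generically identifiable given the clusters if and only if $m\ge2$ and $d^m\ge r$.*

Definition 2.2 restricts the parameters of both structures. The next result lets the competitor have any parameters.

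**Corollary 4.6 (Selection by dimension).** *Let $\min(d,r)^m>r$, and let $T$ come from a positive generic parameter of a structure in $\mathcal L(r,d,m)$. Every inequivalent structure in the class whose model has $T$ in its closure has strictly larger dimension. Hence the following estimator is consistent: given $n$ samples, choose a structure of least dimension among those whose model lies within $n^{-1/3}$ of the empirical table.*

**Example 4.7 (Three yes/no items per trait).** Let $d=2$ and $m=3$. For $r\le7$, the clusters and the graph are identifiable, although by (1) the parameters are not for $r=6,7$. For $r=8$, the graph is identifiable given the clusters, but the clusters are not identifiable. For $r\ge9$, Theorem 4.4 applies.

### 4.3 Identification without genericity

The assumptions in [1] are faithfulness and explicit rank conditions. A table with fewer than $r$ rows cannot have $r$ independent columns, so we ask for as much independence as its size permits.

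**Definition 4.8 (Regular parameter).** Let $q=\min(d,r)$ and $2\le\rho\le r$. A positive parameter is *$\rho$-regular* if:

- $P$ is faithful to $G$;
- any $q$ columns of any table $A_x$ are linearly independent;
- the unfolding of $P$ at each non-isolated vertex has rank at least $\rho$.

For $\rho=2$, the last condition follows from faithfulness. For $\rho=r$, it is a full rank condition.

**Theorem 4.9 (Exact threshold for regular parameters).** *Given the clusters, the observed table determines the Markov equivalence class among all $\rho$-regular models in $\mathcal L(r,d,m)$ if and only if $m(q-1)\ge2r-\rho$.*

The number of binary children needed thus rises from about $\log_2r$ to exactly $r$ when $\rho=r$, and to exactly $2r-2$ when $\rho=2$. Sufficiency rests on the splitting theorem of Lovitz and Petrov [9], and for $\rho=r$ it also follows from the multiway Kruskal theorem [15]. Necessity adapts the idea of Derksen's example [10] so that the two decompositions are positive and have different graphs.

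### 4.4 Order of the rank test

To test $L_i\perp L_j\mid L_Z$, Chen et al. use one child of each of $L_i$ and $L_j$, and two children of each variable in $L_Z$. This order is optimal even in their setting.

**Theorem 4.10 (Lower bound on the order).** *Let $d\ge r\ge3$ and $k,m\ge1$. Let $H$ consist of $k$ roots, each a parent of two further vertices $i$ and $j$. Let $G$ be $H$ with the edge $i\to j$ added. There are positive faithful latent distributions for $G$ and $H$, whose tables at $i$ and $j$ have rank $r$, with the following property.*

*Give both models the same clusters and the same positive tables $A_x$ of rank $r$. Then, for every set of at most $2k+1$ observed variables, the two marginal tables differ by an invertible linear map on one mode. In particular, they have the same tensor rank, border rank and unfolding ranks.*

The obstruction comes from examining one table at a time. With three children, three-way tables determine the $A_x$ by Kruskal's theorem. A table of order $k+2$ then determines the latent distribution.

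## 5 Discussion and Further Work

Our thresholds concern all latent graphs at once, and particular graphs may remain identifiable below them. The estimator in Corollary 4.6 searches over all structures. We do not know an efficient algorithm that reaches the threshold.

Like the main text of [1], we assume a common number of latent states, and this assumption matters. Take a chain whose ends are binary and whose middle variable has six states, with three binary children each. The two ends and the three middle children follow a mixture of six product distributions on five binary variables. Such mixtures have full dimension [14]. The chain and the complete graph therefore have equal dimension and cannot be separated (Lemma A.1), although $2^3>6$. The exact threshold for unequal state counts remains open.

## 6 Conclusion

For generic parameters, a discrete latent structure is identifiable when each latent variable has at least two pure children whose joint values outnumber its states. Neither part of this condition can be weakened. Without genericity, the number of children needed at fixed $d$ is linear in the number of states. The order of the tables in the tensor rank test cannot be reduced.

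## Appendix A: Proofs of Main Results

### A.1 Preliminaries

We use three standard facts.

**Specialization.** A rational polynomial that vanishes at a generic parameter vanishes at every parameter, including those with zero entries. So a matrix that depends polynomially on the parameters has its largest rank at generic parameters. More generally, we may fix some parameters, allow coefficients algebraic over the field they generate, and specialize the others. Relabeling states preserves genericity, so an identity that holds generically also holds after states are relabeled.

**Derivations.** If $c\in\mathbb C$ is transcendental over a subfield $F$, some derivation of $\mathbb C$ vanishes on $F$ and sends $c$ to $1$ [13, Chapter VIII, §5].

**Faithfulness.** For every DAG and all state counts at least two, almost every positive parameter is faithful [12]. By specialization, every positive generic parameter is faithful.

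**Lemma A.1 (Overlap).** *Suppose that finitely many structures have positive parameters producing a table $T_0$, and that near these parameters each map $\Phi$ is a submersion onto the same manifold. Whatever null sets are removed, almost every table on the manifold near $T_0$ is still produced by all the structures. The hypothesis holds if the structures have the same clusters and dimension, and one graph is a subgraph of all the others.*

*Proof.* A submersion is locally a coordinate projection. By Fubini's theorem, a null set contains almost none of its local fibers, which proves the first claim.

For the second, choose a positive parameter of the smallest graph at which the Jacobian has maximal rank $\delta$. It is also a parameter of each larger graph. The Jacobian of the larger graph has rank at least $\delta$ there, and hence exactly $\delta$ nearby. By the constant rank theorem, the local images are $\delta$-dimensional manifolds. Each contains the local image of the smallest graph, so they agree near $T_0$. ∎

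### A.2 Proof of Proposition 3.1

Specializing the columns of $A_v$ to distinct point masses shows that $A_v$ has rank $r$. The same holds for $B_v$. Thus the unfolding of $T$ at $C_v$ has the same rank as the unfolding of $P$ at $v$.

This rank is one if $v$ is isolated. Otherwise it is $r$, as we see by making $L_v$ uniform and equal to a neighbor. The same applies to $Q$, so the isolated vertices agree.

For every other $v$, both $A_v$ and $B_v$ span the column space of the unfolding. Hence $A_v=B_vg_v$ with $g_v$ invertible, and summing rows shows that $g_v$ has column sums one. Injectivity of $\bigotimes_v B_v$ gives $Q=(\bigotimes_v g_v)P$. ∎

### A.3 Proof of Lemma 3.3

Fix $j$, and let $Z,I,p$ be as in Definition 3.2. Let $E$ be the set of essential parents of $j$, which we may assume is nonempty. By relabeling states, $p(a[z\to b])$ is not proportional to $p(a)$ for any $z\in E$, any $a$ and any $b\ne a_z$.

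Sum $Q$ over the variables outside $I\cup Z\cup\{j\}$. The slice at $L_Z=a$ is then $p(a)\otimes\eta_j(a)$, where $\eta_j(a)\in\mathbb C^r$ is a column of the table of $j$. Apply the same summation and slicing to $\partial Q=\sum_vM_vQ$. Then reduce the first factor modulo $p(a)$ and the second modulo $\eta_j(a)$.

The left side becomes zero by the product rule. On the right, the terms of the summed variables vanish because their matrices have column sums zero. The terms with $v\in I\cup\{j\}$ or $v\in Z\setminus E$ vanish in the quotient. Writing bars for residue classes, we obtain

$$\sum_{z\in E}\ \sum_{b\ne a_z}M_z(a_z,b)\;\overline{p(a[z\to b])}\otimes\overline{\eta_j(a[z\to b])}=0 .$$

Let $F$ be the field generated by the latent tables other than $\eta_j$. All vectors $p(a)$ have entries in $F$. For each $a$, choose a linear form over $F$ that vanishes at $p(a)$ but at none of the vectors $p(a[z\to b])$ in the sum. Apply it to the first factor, and identify $\mathbb C^r/\langle\eta_j(a)\rangle$ with the vectors of sum zero. This gives

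$$\sum_{z\in E}\ \sum_{b\ne a_z}M_z(a_z,b)\,c(a,z,b)\,\big(\eta_j(a[z\to b])-\eta_j(a)\big)=0\qquad(a\in[r]^Z),\tag{2}$$

where every $c(a,z,b)\in F$ is nonzero.

Regard (2) as a linear system in the off-diagonal entries of the $M_z$. By specialization, it suffices to find one table $\eta_j$ for which the only solution is zero. Let $e_1,\dots,e_r$ be the unit vectors.

If $|Z|=1$, take $\eta_j(b)=e_b$. The vectors $e_b-e_a$ with $b\ne a$ are independent, so the solution is zero.

If $|Z|\ge2$, take $\eta_j(b,\dots,b)=e_b$, and let all other columns be the uniform vector $u$. Given $z\in E$ and $s\ne b$, use the equation in which $a_z=s$ and all other coordinates of $a$ equal $b$.

- For $|Z|\ge3$, its only remaining term is $M_z(s,b)\,c(a,z,b)\,(e_b-u)$.
- For $|Z|=2$, there can be one more term, a multiple of $e_s-u$. This vector is independent of $e_b-u$ because $r\ge3$.

In both cases $M_z(s,b)=0$. The diagonal entries then vanish because the column sums are zero. ∎

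### A.4 Proof of Theorem 3.4

Let $c$ be a column of $g_z^{-1}$, so $\sum_sc_s=1$. The vector $A_zc$ is a column of $B_z$ and is therefore a product. For two variables $x,y\in C_z$, it follows that

$$\operatorname{rank}\big(A_x\operatorname{diag}(c)A_y^{\top}\big)=1.\tag{3}$$

It suffices to show that $c$ is a unit vector. If $r=2$, then $A_x$ and $A_y$ have rank two, and this follows from (3).

Let $r\ge3$, and let $\partial$ be any derivation vanishing on $\mathbb Q(\theta)$. Then $\partial P=0$, so

$$\partial Q=\sum_vM_vQ,\qquad M_v=(\partial g_v)g_v^{-1}.$$

The $M_v$ have column sums zero, and Lemma 3.3 gives $\partial g_z=0$. Since $\partial$ was arbitrary, the entries of $g_z$, and hence of $c$, are algebraic over $\mathbb Q(\theta)$.

We may therefore specialize $A$ in the $2\times2$ minors of (3) while keeping $c$ fixed. Fix a state $s$. Let both children take value $1$ in state $s$ and value $2$ in every other state. The leading minor becomes $c_s(1-c_s)$. Hence every $c_s$ is $0$ or $1$, and $c$ is a unit vector. ∎

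### A.5 Proof of Proposition 4.1

Put $q=\min(d,r)$, and let $t$ be the least integer with $q^t>r$. Then $2\le t\le m$, and an $r$-state variable can store $t-1$ digits in base $q$.

Suppose that a cluster $C'$ of the second structure meets at least two clusters of the first. Choose $S\subseteq C'$ of size $t$ that also does so. The unfolding of $T$ at $S$ has rank at most $r'\le r$, because it factors through the parent of $C'$. We obtain a contradiction by specializing the first structure so that this rank is $q^t$.

Put $s_v=|S\cap C_v|\le t-1$. The cluster $C_v$ has at least $t-s_v$ variables outside $S$. Assign an independent uniform digit to each variable of $S$. Its parent stores that digit, and the variable displays it. We arrange for each digit to be displayed by a separate variable outside $S$ as well.

If $s_v\le t/2$, then $C_v$ has enough variables for its own digits. At most one vertex $v$ has $s_v>t/2$. Such a vertex has a neighbor $w$: otherwise two variables of $C'$ would be independent, whereas generic children of a common parent are dependent.

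Display $t-s_v$ of the digits of $v$ in $C_v\setminus S$, and store the other $2s_v-t$ in $L_w$ as well. Since $s_v+s_w\le t$, the variable $L_w$ stores

$$s_w+2s_v-t\le s_v\le t-1$$

digits. It has at least $t-s_w\ge s_v$ children outside $S$ to display them.

This latent law factorizes according to $G$, because its only dependence is between two adjacent variables. Make all unused observed variables constant. The unfolding then has $q^t$ nonzero entries in distinct rows and columns, as required.

Thus every cluster of the second structure lies in a cluster of the first. If $r'=r$, symmetry shows that the clusters agree.

Let $r'<r$. If a cluster of the first structure contained two clusters of the second, the joint table of those two would have rank $r$, since each has at least $r$ values. The second structure bounds this rank by $r'$. So the clusters agree here too. Finally, an edge of $G$ would give a cluster whose unfolding has rank $r>r'$, as in A.2, which is impossible. ∎

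### A.6 Proof of Proposition 4.2

Take $2m$ variables with $d$ categories, split them into two clusters of size $m$, and join the two latent variables. Put $D=d^m$.

For each $A_v$, use as $D$ of its columns the point masses, with every factor mixed with the same small amount of the uniform distribution. Let the other $r-D$ columns be uniform. Then $A_v$ is positive, has rank $D$, and its columns average to the uniform distribution.

The linear map $P\mapsto(A_1\otimes A_2)P$ is onto and sends the uniform tensor to the uniform table. So $\Phi$ is a submersion onto the simplex at this parameter. This holds for every split, and there is more than one split because $m\ge2$. Lemma A.1 applies. ∎

### A.7 Proof of Proposition 4.3

Apply Proposition 3.1. Fix a vertex $j$ of $H$, with $Z,I,E$ as in A.3. The direction of $p(a)$ depends only on $a_E$. Consider the marginal of $Q$ on $I\cup Z\cup\{j\}$. Each of its slices at a value of $L_E$ therefore has rank one, as a matrix with rows indexed by $L_I$ and columns by $(L_{Z\setminus E},L_j)$.

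The matrices $g_v^{-1}$ have column sums one, so they commute with taking marginals. By Theorem 3.4, those with $v\in E$ permute the slices. The others act linearly on rows or on columns. Hence the corresponding slices of $P$ have rank one, and so do its slices at each value of $L_Z$.

These rank conditions are rational polynomial identities in $\theta$. By specialization, every distribution that factorizes according to $G$ satisfies $L_j\perp L_I\mid L_Z$. As $j$ was arbitrary, every such distribution is Markov to $H$. Taking a faithful one shows that each d-separation of $H$ holds in $G$. The converse follows by symmetry. ∎

### A.8 Proof of Theorem 4.4

Put $k=K-h$, so that $r^k\ge D^K$. Let $H_0$ consist of a complete DAG on a set $Z$ of $k$ vertices, together with $h$ further vertices, each with parent set $Z$. We show that the model of $H_0$ has full dimension $D^K-1$.

For $z\in Z$, choose $A_z$ so that any $D$ of its columns are independent. This holds generically, since any $D$ columns can be specialized to distinct point masses. Consider the vectors

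$$w_a=\bigotimes_{z\in Z}A_z(\cdot,a_z)\in\mathbb R^{D^k},\qquad a\in[r]^Z .$$

Every product of $D$-element subsets of $[r]$ indexes a basis. A uniformly random such basis contains a given index with probability $\pi=(D/r)^k$. Taking the expected size of its intersection with an index set $J$ gives $\operatorname{rank}J\ge\pi|J|$. Therefore

$$D^h\,(D^k-\operatorname{rank}J)\le D^h\pi\,(r^k-|J|)\le r^k-|J| .$$

Edmonds' theorem [11] states that a matroid on a finite set $U$ has $N$ disjoint bases if and only if $N(\operatorname{rank}U-\operatorname{rank}J)\le|U\setminus J|$ for all $J\subseteq U$. So there are $D^h$ disjoint bases $\mathcal B_y$, one for each joint value $y$ of the $h$ remaining clusters.

Define $y(a)=y$ for $a\in\mathcal B_y$, and define $y(a)$ arbitrarily elsewhere. Let the remaining clusters take the value $y(a)$ whenever $L_Z=a$. This is possible because each of their latent parents has at least $D$ states and has parent set $Z$. Then

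$$T=\sum_a\mathbb P(L_Z=a)\;w_a\otimes e_{y(a)} .$$

The vectors $w_a\otimes e_{y(a)}$ span $\mathbb R^{D^K}$, each has sum one, and the law of $L_Z$ is unrestricted. The Jacobian of the polynomial map $\Phi$ thus has rank $D^K-1$ at some parameter, and hence at generic positive parameters.

Order the $h$ further vertices, and add any set of forward edges among them. This gives $2^{\binom h2}$ supergraphs of $H_0$ with distinct skeletons, all of full dimension. Lemma A.1 completes the proof. ∎

### A.9 Proofs of Theorem 4.5 and Corollary 4.6

The condition $\min(d,r)^m>r$ is equivalent to the two conditions $m\ge2$ and $d^m>r$. Sufficiency in both parts follows from Propositions 4.1 and 4.3. For $m\ge2$, necessity follows from Proposition 4.2 and from Theorem 4.4 with $K$ large enough that $h\ge2$.

For $m=1$ we use the known leaf exchange [8]. Take $L_1\leftarrow L_2\to L_3$, where $L_v$ has the single child $X_v$, and let $\tau=\mathbb P(L_1\mid L_2)$. Keep the latent law, but attach $X_1$ to the middle variable with table $A_1\tau$, and attach $X_2$ to the first leaf with table $A_2\tau^{-1}$.

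The observed table is unchanged, and the new structure is inequivalent because a different cluster is in the middle. On the nonempty open set where $\tau$ is invertible and $A_2\tau^{-1}$ is positive, this change of parameters is a diffeomorphism onto an open set. No null sets can therefore separate the two structures. This proves the theorem.

For the corollary, let $\mathcal X$ and $\mathcal X'$ be the complex Zariski closures of the true and the competing model. Both are irreducible and defined over $\mathbb Q$. Since $T\in\mathcal X'$, specialization gives $\mathcal X\subseteq\mathcal X'$.

Suppose that the dimensions are equal, so that $\mathcal X=\mathcal X'$. Let $T'$ come from a generic parameter of the competitor. Then $T$ and $T'$ satisfy the same rational polynomial equations, so an automorphism of $\mathbb C$ carries $T'$ to $T$. It carries the parameter to a generic complex parameter that produces $T$. Propositions 4.1 and 4.3 then show that the structures are equivalent.

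Finally, there are finitely many structures on the given observed variables, and almost surely the empirical table is eventually within $n^{-1/3}$ of $T$. So the estimator eventually compares exactly those structures whose model has $T$ in its closure. ∎

### A.10 Proof of Theorem 4.9

A family of vectors is *connected* if it cannot be partitioned into two nonempty parts whose spans meet only in zero. We use the following result [9, Theorem 4]. If a family of at least two nonzero product tensors is connected, and its factors in mode $l$ span a space of dimension $\delta_l$, then the family spans a space of dimension at least $1+\sum_l(\delta_l-1)$.

**Sufficiency.** Assume $m(q-1)\ge2r-\rho$. Then $m(q-1)\ge r$, and so $m\ge2$.

A minimal dependent set of $n$ columns of $A_v$ would be connected, giving $m(\min(q,n)-1)\le n-2$. This is impossible for $2\le n\le r$. Hence every $A_v$ is injective, and likewise every $B_v$ of a second regular model with the same table. By faithfulness, a vertex is then isolated exactly when its cluster is independent of the rest. The two graphs thus have the same isolated vertices, and we sum these out.

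Fix $v$ and write

$$T=\sum_{s=1}^rA_v(\cdot,s)\otimes T_s=\sum_{s=1}^rB_v(\cdot,s)\otimes T'_s ,$$

where $T_s$ and $T_s'$ are positive tables on the other clusters. By injectivity, each of the families $(T_s)$ and $(T'_s)$ spans at least $\rho$ dimensions.

Regard the $2r$ terms as product tensors with $|C_v|+1$ modes. Partition them into connected blocks whose spans form a direct sum. The equality then holds within each block, and by positivity each block has terms from both sides.

Consider a block with $n$ terms from one side and at most $n$ from the other. It spans at most $2n-1$ dimensions. If its last factors span $\delta$ dimensions, the cited theorem gives

$$m(\min(q,n)-1)+\delta-1\le2n-2 .$$

We also have $\delta\ge\rho-(r-n)$. If $n>q$, the left side is therefore at least $r+n-1>2n-2$. So $n\le q$, and then $m\ge2$ forces $\delta=1$.

Let $\bar L_v$ record the block containing the state of $L_v$. Since $\delta=1$ and the other cluster matrices are injective, $L_v$ is independent of the other latent variables given $\bar L_v$. This holds for every $v$, so

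$$P(x)=\bar P(\bar x)\prod_v\mathbb P(L_v=x_v\mid\bar L_v=\bar x_v),$$

where $\bar P$ is the law of the blocks. Consequently $P$ and $\bar P$ satisfy the same conditional independences. So do $Q$ and $\bar Q$.

Equality within blocks shows that the matrices $\mathbb P(C_v\mid\bar L_v)$ agree in the two models. They are injective, so $\bar P=\bar Q$. By faithfulness, the graphs are Markov equivalent.

**Necessity.** Assume $m(q-1)\le2r-\rho-1$. Put $n=r-\rho+1$ and $N=2n+\rho-1=2r-\rho+1$. Choose $0<t_1<\dots<t_N<1$.

Let $f(t)$ be the joint law of $m$ independent binomial variables with $q-1$ trials and success probability $t$. If $d>q$, pass each variable through a fixed positive injective $d\times q$ stochastic matrix. Any $q$ binomial laws with distinct success probabilities are linearly independent, by the Vandermonde determinant.

The entries of $f(t)$ are polynomials of degree at most $N-2$. Their divided difference on the $N$ points therefore vanishes:

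$$\sum_{s=1}^Nc_sf(t_s)=0,\qquad c_s=\prod_{l\ne s}(t_s-t_l)^{-1}.\tag{4}$$

The signs of the $c_s$ alternate. Split the first $2n$ indices by sign into sets $J_+$ and $J_-$ of size $n$, and let $J_0$ contain the other $\rho-1$ indices. Choose $\rho$ linearly independent positive probability vectors $u_0$ and $u_s$, $s\in J_0$, in $\mathbb R^r$.

We define two laws of $(L_1,L_2,L_3)$. The $r$ states of $L_2$ are $J_+\cup J_0$ in the first and $J_-\cup J_0$ in the second. Up to a common normalization, their slices at $L_2=s$ are

$$
P_s=\begin{cases}\varepsilon c_s\,u_0\otimes u_0,&s\in J_+,\\ u_s\otimes u_s,&s\in J_0,\end{cases}
\qquad
Q_s=\begin{cases}-\varepsilon c_s\,u_0\otimes u_0,&s\in J_-,\\ u_s\otimes u_s-\varepsilon c_s\,u_0\otimes u_0,&s\in J_0.\end{cases}
$$

Both laws are positive for small $\varepsilon>0$, and all their unfoldings at single vertices have rank $\rho$. Give the children of $L_2$ the law $f(t_s)$ in state $s$. Give the children of $L_1$ and $L_3$ the same generic positive tables in both models. By (4), the observed tables agree.

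In both laws, $L_1$ and $L_3$ are marginally dependent, since their common joint table has rank $\rho\ge2$. The law of $L_1$ given $L_2=s$, with or without conditioning on $L_3$, is $u_0$ for $s\in J_\pm$. For $s\in J_0$ it tends to $u_s$ as $\varepsilon\to0$. So $L_1$ and $L_2$ are dependent in both cases, and by symmetry so are $L_3$ and $L_2$.

Every $P_s$ has rank one, while $Q_s$ has rank two for $s\in J_0$. Hence $P$ is faithful to a chain and $Q$ to a complete DAG. ∎

### A.11 Proof of Theorem 4.10

Let $Z$ be the set of roots. Start with a generic positive distribution $R$ for $H$ with $r-1\ge2$ states per variable. For each variable, split one state by an independent fair coin into two states, labeled $1$ and $2$. The resulting slice at $L_Z=a$ has the form $w(a)\,u(a)\otimes v(a)$, where $w$ is a product distribution. This law is unchanged by exchanging states $1$ and $2$ of any one variable.

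Put $\chi=e_1-e_2$ and $\sigma(a)=\prod_{z\in Z}\chi(a_z)$. For small $\alpha>0$, define $P_\gamma$ by the slices

$$w(a)\Big[u(a)\otimes v(a)+\alpha^2\sigma(a)^2\,\chi\otimes\chi+\gamma\alpha\,\sigma(a)\big(\chi\otimes v(a)+u(a)\otimes\chi\big)\Big].\tag{5}$$

Both $P_1$ and $P_{1/2}$ are positive distributions with independent roots, so both are Markov to $G$. For $\gamma=1$ the bracket equals $(u+\alpha\sigma\chi)\otimes(v+\alpha\sigma\chi)$, so $P_1$ is Markov to $H$. For $\gamma=1/2$ and $a=(1,\dots,1)$, its coefficient matrix in the bases $(u,\chi)$ and $(v,\chi)$ has determinant $3\alpha^2/4$. So $L_i$ and $L_j$ are dependent given $L_Z$ under $P_{1/2}$.

**Faithfulness.** Merging states $1$ and $2$ in every variable turns either law back into $R$. Suppose that two vertices are d-connected in $H$ given a set $W$. Under $R$ they are dependent at some value of $L_W$, and hence at every value, by relabeling states. Condition every variable of $W$ on the unsplit state $3$. The two variables are then dependent after merging, so they are also dependent under $P_\gamma$.

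Thus $P_1$ is faithful to $H$. The only further pairwise d-connection in $G$ is between $i$ and $j$ given $Z$, so $P_{1/2}$ is faithful to $G$.

**Rank of the tables.** The vectors $u(a)$ span the $(r-1)$-dimensional space of vectors whose first two entries are equal. The conditional laws $u(a)+\gamma\alpha\sigma(a)\chi$ of $L_i$ include two that differ by a nonzero multiple of $\chi$. They therefore span $\mathbb R^r$. The same holds for $L_j$.

**Small tables.** Let $g=I-\chi\chi^\top/4$. This invertible stochastic matrix halves $\chi$ and fixes every vector whose first two entries are equal. By (5), applying $g$ to any single mode $z\in Z$ turns $P_1$ into $P_{1/2}$. After $L_j$ is summed out, applying $g$ to mode $i$ has the same effect. The same holds with $i$ and $j$ exchanged.

Let $S$ contain at most $2k+1$ observed variables. Either some root has at most one child in $S$, or $i$ and $j$ together have at most one child in $S$. In either case, the table of $S$ under $P_{1/2}$ is its table under $P_1$, with at most one matrix $A_x$ replaced by $A_xg$. Since $A_x$ has rank $r$, we have $A_xg=MA_x$ for some invertible matrix $M$. The two tables therefore differ by the action of $M$ on mode $x$. ∎
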